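\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Trace Controls the Training Set Size for Out-of-Sample Extensions of Diffusion Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a set of $N$ data points with a nonnegative Mercer kernel of unit diagonal, and let $T$ be the trace of its diffusion operator. An out-of-sample extension computes the diffusion map of a training set $\bX\subset X$ and carries it to $X$ by the Nystr\"om formula. We ask how small $\bX$ can be if this is to be as good as retraining on $X$. We prove that every data set contains a weighted training set of $T\cdot\mathrm{poly}(\log N,1/\eps)$ points that reproduces all Laplacian eigenvalues within a factor $1\pm\eps$, and whose extension is within $\eps$ of the retrained map at all diffusion times. No manifold, spectral gap or lower bound on the density is assumed. The dependence on $T$ is optimal, and a nearly logarithmic factor is necessary. For one diffusion step and a strictly positive kernel, the optimal size is $\Theta(T/\eps^2)$. Our training sets need not reproduce the density of the data at their own points. We show that training sets which do so can require order $T^2$ points.
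\end{abstract}

\section{Introduction}
Diffusion Maps \cite{CL}, Laplacian Eigenmaps and Spectral Clustering share one method of dimensionality reduction (DR). An affinity kernel $w$ is normalized by the density $S$ of the data, and the leading eigenfunctions of the normalized kernel serve as coordinates. A large data set $X$ can then be embedded in two ways. \emph{Retraining} solves the eigenvalue problem on all of $X$. An \emph{out-of-sample extension} \cite{Bengio} solves it on a training set $\bX\subset X$ and evaluates the eigenfunctions elsewhere by the Nystr\"om formula, at a cost proportional to $|\bX|$ per point.

Wang \cite{Wang} described this extension as an isometry between reproducing kernel Hilbert spaces (RKHS), characterized when it is exact, and estimated its error for kernel PCA. That paper points out why Diffusion Maps need a separate treatment: the normalized kernel of $\bX$ is not a restriction of the normalized kernel of $X$. It constructs an extension in the RKHS of $w$, but does not estimate how far this extension is from retraining.

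How many training points make the extension as good as retraining? There are two difficulties. First, the eigenvalues $\lambda_j$ that matter are close to $1$. It is the relative error of $1-\lambda_j$ that must be small, and this number can depend on a single point between two clusters. Second, a training point has the right density only if enough of its neighbors are kept, and these neighbors in turn need theirs.

The existing analyses of random training sets assume that the kernel is bounded away from zero \cite{LBB,RBD}, or that the data have a regular density on a manifold \cite{GGHS,ChengWu}. Spectral sparsifiers \cite{BSS} achieve relative error on every graph, but keep all vertices. Schur complements and coarsenings \cite{LS,Loukas} remove vertices, but alter the affinities. The closest results concern induced subgraphs. Chen, Khanna and Li \cite{CKL} show that expanders of large minimum degree remain expanders under vertex sampling. Reweighted induced subgraphs have also been used to approximate the maximum cut \cite{BDV} and a clustering objective \cite{JSMS}. None of these results controls the spectrum and the extended eigenfunctions of an arbitrary data set.

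The purpose of this paper is to show that the answer is governed by the trace $T=\sum_j\lambda_j$. For the Gaussian kernel, $T$ is at most a constant times the number of cells of one bandwidth needed to cover the data, however unevenly the cells are populated. Theorem~\ref{main} gives a weighted training set of size nearly linear in $T$ whose extension agrees with retraining at all diffusion times. The key step is to prescribe the ratios of weight to density, in which the diffusion operator is linear, and to recover the weights from a linear equation. This removes the second difficulty, because the density at the training points no longer has to be right. Proposition~\ref{quadratic} shows that no method which keeps it right can achieve such a size.

The construction reads the whole kernel matrix. It therefore compresses a diffusion map and does not speed up its first computation. We do not claim that the powers of $\eps$ and of the logarithm in Theorem~\ref{main} are optimal.

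In Section 2, we set up the RKHS model and the measure of error. In Section 3, we treat one diffusion step. In Section 4, we prove the main theorem. In Section 5, we give lower bounds and summarize the algorithm.

\section{Preliminary}
Let $X$ have $N$ points, each of positive measure $\mu$. Let $w:X^2\to[0,\infty)$ be symmetric and positive semi-definite, with $w(x,x)>0$. Denote its RKHS by $H$, and write $w_x=w(x,\cdot)$. Define
\[
S(x)=\int_X w(x,y)\,d\mu(y),\qquad \pi(x)=S(x)\mu(x),\qquad P(x,y)=\frac{w(x,y)\mu(y)}{S(x)} .
\]
The stochastic matrix $P$ is self-adjoint on $L^2(X,\pi)$, whose inner product we write without a subscript. Our bounds involve
\[
T=\Tr P=\int_X\frac{w(x,x)}{S(x)}\,d\mu(x)\ge1,\qquad \Lambda=\log_2\frac{2\pi(X)}{\min_x\pi(x)}\ge\log_2(2N).
\]
If $\mu$ is uniform and $w(x,x)=1$, then $\Lambda\le\log_2(2N^2)$. The letters $C$ and $c$ denote positive absolute constants, and $\preceq$ is the semi-definite order. A function on $X$ also stands for multiplication by that function.

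Let $\cA:H\to L^2(X,\pi)$ be given by $\cA h=h/S$. Then $\cA^*g=\int_X g(y)w_y\,d\mu(y)$, so that $\cA\cA^*=P$ and $\|\cA\|=1$. Moreover, $S=\cA^*1\in H$ and $\|S\|_H^2=\pi(X)$. For a function $a\ge0$, put
\[
K[a]=\cA^*a\cA=\int_X\frac{a(x)}{S(x)}\,w_x\otimes w_x\,d\mu(x),\qquad K=K[1].
\]

\begin{definition}
A weighted training set is a nonzero measure $\nu$ with support $\bX\subset X$. Its density is $\bS(x)=\int_\bX w(x,y)\,d\nu(y)$. Let $1=\sigma_0\ge\sigma_1\ge\cdots$ be the positive eigenvalues of the kernel $w(x,y)/\sqrt{\bS(x)\bS(y)}$ on $L^2(\bX,\nu)$, with orthonormal eigenfunctions $\psi_j$. The out-of-sample extension consists of the functions
\begin{equation}\label{ext}
\hat u_j(x)=\frac1{\sqrt{\sigma_j}}\int_\bX w(x,y)\frac{\psi_j(y)}{\sqrt{\bS(y)}}\,d\nu(y),\qquad x\in X.
\end{equation}
For $\nu=\mu$, which is retraining, we write $\lambda_j$ and $u_j$. Both lists of eigenvalues are continued by zeros.
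\end{definition}

Formula \eqref{ext} is the weighted DR extension of \cite[Section 5]{Wang}. Following that paper, we normalize it by the density of the whole set. The retrained and the extended diffusion maps at time $t=1,2,\dots$ are thus
\[
\Phi_t(x)=\big[\lambda_j^{t-1/2}u_j(x)/S(x)\big]_j,\qquad \hat\Psi_t(x)=\big[\sigma_j^{t-1/2}\hat u_j(x)/S(x)\big]_j .
\]
The singular value decomposition of the map $h\mapsto h/\sqrt{\bS}$ from $H$ to $L^2(\bX,\nu)$ shows that the $\hat u_j$ are orthonormal in $H$. If $\nu=v\mu$, then $\bS=S\cdot Pv$, and the same decomposition gives
\begin{equation}\label{Knu}
K_\nu:=\sum_j\sigma_j\,\hat u_j\otimes\hat u_j=\int_\bX\frac{w_x\otimes w_x}{\bS(x)}\,d\nu(x)=K\Big[\frac{v}{Pv}\Big].
\end{equation}
Here and below, a quotient is zero where its numerator is zero. In particular, $K_\mu=K$. We write $L=I-K$ and $L_\nu=I-K_\nu$.

\begin{definition}
The training set $\nu$ is $\eps$-accurate if
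\begin{align}
|\sigma_j-\lambda_j|&\le\eps(1-\lambda_j)&&\text{for all }j\ge0,\label{acc1}\\
\|K_\nu^t-K^t\|&\le\eps&&\text{for all integers }t\ge1.\label{acc2}
\end{align}
\end{definition}

These conditions control both the kernel distances and the truncated DR.

\begin{proposition}\label{meaning}
Let $\nu$ be $\eps$-accurate, and put $e_x=w_x/S(x)$.
\begin{enumerate}
\item For every $t\ge1$, the Gramian kernels of $\hat\Psi_t$ and $\Phi_t$ differ by at most $\eps$ as operators on $L^2(X,\pi)$, and
\[
\Big|\,\|\hat\Psi_t(x)-\hat\Psi_t(y)\|^2-\|\Phi_t(x)-\Phi_t(y)\|^2\Big|\le\eps\|e_x-e_y\|_H^2 .
\]
\item Suppose that $\lambda_d>\lambda_{d+1}$ and $\eps\le\eta/11$, where $\eta=(\lambda_d-\lambda_{d+1})/(1-\lambda_{d+1})$ is the relative gap. Then there is an orthogonal matrix $O$ such that, for all $x$,
\[
\big\|[\hat u_0(x),\dots,\hat u_d(x)]-[u_0(x),\dots,u_d(x)]\,O\big\|\le\frac{16\eps}{\eta}\sqrt{w(x,x)} .
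\]
\end{enumerate}
\end{proposition}
\begin{proof}
The Gramian kernels differ by $\langle(K_\nu^{2t-1}-K^{2t-1})e_x,e_y\rangle_H$, which is the kernel of $\cA(K_\nu^{2t-1}-K^{2t-1})\cA^*$. This proves Item 1.

For Item 2, take $t=\lfloor1/(1-\lambda_{d+1})\rfloor$. Then
\[
\lambda_d^t-\lambda_{d+1}^t\ge t\lambda_{d+1}^{t-1}(\lambda_d-\lambda_{d+1})\ge\eta/(2e).
\]
By \eqref{acc2} and the Davis--Kahan theorem, the largest angle between the two leading eigenspaces has sine at most $4e\eps/\eta$. After a rotation, the two bases differ by at most $\sqrt2$ times this amount as maps from $\mathbb R^{d+1}$ to $H$. Now apply the reproducing property.
\end{proof}

We shall verify accuracy by comparing quadratic forms.

\begin{lemma}\label{compare}
Let $W,W'$ be operators on $H$ with $\|W-I\|,\|W'-I\|\le\delta\le1/4$ and
\[
W^*L_\nu W\preceq(1+\delta)L,\qquad W'^*LW'\preceq(1+\delta)L_\nu .
\]
Then $\nu$ is $C\delta$-accurate.
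\end{lemma}
\begin{proof}
The min-max principle gives $1-\sigma_j\le(1+\delta)(1-\delta)^{-2}(1-\lambda_j)$, and the same with $\sigma_j$ and $\lambda_j$ exchanged. This yields \eqref{acc1}. The hypotheses also give $\|L-L_\nu\|\le C\delta$, and hence \eqref{acc2} for $t\le2$.

Let $t\ge3$. For a unit vector $f\in H$,
\[
1-\langle f,(I+tL)^{-1}f\rangle_H=\min_h\big(\|f-h\|_H^2+t\langle h,Lh\rangle_H\big).
\]
Both the minimum and the norm of the minimizer $h$ are at most $1$. Insert $Wh$ into the corresponding formula for $L_\nu$, and then exchange the roles of $L$ and $L_\nu$. We obtain
\[
\|(I+tL)^{-1}-(I+tL_\nu)^{-1}\|\le C\delta .
\]
Let $F(a)=(1-a/t)_+^t$ and $\varphi(r)=F(1/r-1)$. Then $K^t=\varphi((I+tL)^{-1})$, and likewise for $K_\nu$. For $a\ge0$, each of $|F|,|F'|,|F''|$ is at most $e^{-a/3}$. Hence $\varphi$ extends from $(0,1]$ to a function supported in $[-1,2]$ whose $C^2$ norm is bounded independently of $t$. By the Cauchy--Schwarz inequality and Plancherel's theorem, $\int|\xi\hat\varphi(\xi)|\,d\xi\le C$. Since $\|e^{i\xi A}-e^{i\xi A'}\|\le|\xi|\,\|A-A'\|$ for self-adjoint $A,A'$, Fourier inversion gives \eqref{acc2}.
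\end{proof}

\section{Out-of-Sample Extension for One Diffusion Step}
By \eqref{Knu}, the operator $K_\nu$ is linear in the ratio $v/Pv$. For a strictly positive kernel, this ratio can be prescribed up to a scalar.

\begin{theorem}\label{onestep}
If $w>0$ on $X^2$ and $0<\eps<1$, there is a training set with $|\bX|\le CT/\eps^2$ and $\|K_\nu-K\|\le\eps$.
\end{theorem}
\begin{proof}
We use the following theorem of Cohen, Nelson and Woodruff \cite{CNW}, which extends \cite{BSS}. If a sum of positive semi-definite rank-one matrices has norm at most $1$ and trace at most $T$, where $T\ge1$, then it is within $\eps/2$ in norm of a nonnegative combination of $CT/\eps^2$ of its terms.

This gives a function $a\ge0$ with a support $\bX$ of the required size and $\|K[a]-K\|\le\eps/2$. The positive matrix $[P(x,y)a(y)]_{x,y\in\bX}$ has the same nonzero eigenvalues as $K[a]$. Its Perron eigenvalue is therefore $r=\|K[a]\|$, and $|r-1|\le\eps/2$. Let $f>0$ be its Perron vector, and take $v=af$. Then $Pv=rf$ on $\bX$, so that $K_\nu=K[a]/r$. This operator is at distance $|r-1|$ from $K[a]$.
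\end{proof}

The theorem gives no information on times much larger than $1/\eps$, or on the relative error of a small gap $1-\lambda_j$.

\section{Out-of-Sample Extension for All Diffusion Times}
We now replace the Perron equation by an equation with a source term. Fix $1/N\le\delta\le1/8$, and put
\[
k=\lceil2\Lambda\rceil,\qquad\gamma=\delta/k,\qquad\beta=1-\gamma .
\]
For functions $b,s\ge0$ with $\|\beta K[s]\|<1$, define
\[
G_s=(I-\beta K[s])^{-1},\qquad R_s=\cA G_s\cA^*=\sum_{j\ge0}(\beta Ps)^jP,\qquad\rho_{b,s}=\gamma R_sb .
\]
The matrix $R_s$ is self-adjoint and has nonnegative entries. The training measure will be $\nu=v\mu$, where
\begin{equation}\label{v}
v=\gamma b+\beta s\rho_{b,s} .
\end{equation}
Since $R_s=P+\beta PsR_s$, we have $Pv=\rho_{b,s}$. If $\rho_{b,s}>0$ on the supports of $b$ and $s$, then \eqref{Knu} gives
\begin{equation}\label{Lnu}
L_\nu=G_s^{-1}-\gamma K[b/\rho_{b,s}].
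\end{equation}
We call the points of $B=\supp b$ \emph{sources}, and the other points of $\supp s$ \emph{relays}. The relays connect the sources, and induce on them the Dirichlet form
\begin{equation}\label{E}
\begin{split}
\cE_{b,s}(g)&=\frac{\gamma^2}2\sum_{x,y}\pi(x)R_s(x,y)b(x)b(y)\big(g(x)-g(y)\big)^2\\
&=\gamma\langle b\rho_{b,s},g^2\rangle-\gamma^2\langle bg,R_s(bg)\rangle .
\end{split}
\end{equation}
The choice $b=s=1$ gives $\rho_{1,1}=1$ and $\nu=\mu$. Starting from it, we first make $b$ sparse and then make $s$ sparse.

\subsection{A thinning lemma}
Both steps use the following lemma. Its potential is the matrix hyperbolic cosine \cite{Zouzias}. Sparsifying by choosing between deleting a term and increasing it is the discrepancy approach of \cite{RR,LWZ}.

Consider a set of states. Each has a size $n\in\{0,1,\dots\}$ and a symmetric matrix $M$ of order $p$. A \emph{move} from a state consists of a matrix $Z\succeq0$ and two states, whose sizes and matrices are $(n-1,M-Z)$ and $(n,M+Z)$.

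\begin{lemma}\label{thin}
Let an initial state have matrix $M_0$. For $\alpha,D,\tau\ge1$, put
\[
\theta=(1+\log2p)/\delta,\qquad n_0=\lceil4\theta^2\alpha^2D^2\tau\rceil .
\]
Suppose that every state with $n>n_0$ and $\|M-M_0\|\le\delta$ has a family of at least $n/\alpha$ moves $Z_y$ such that
\[
\sum_yZ_y\preceq DI,\qquad\sum_y\|Z_y\|\le D\tau .
\]
Then some state satisfies $n\le n_0$ and $\|M-M_0\|\le\delta$.
\end{lemma}
\begin{proof}
We may assume that the initial size exceeds $n_0$. Write $E=M-M_0$ and
\begin{equation}\label{potential}
F=\log\Tr\big(e^{\theta E}+e^{-\theta E}\big)-n_0/n .
\end{equation}
Initially $F\le\log2p$. Any state with $n\ge n_0$ and $F\le\log2p$ satisfies $\|E\|\le\delta$.

Take such a state with $n>n_0$, and let $Y=\cosh(\theta E)/\Tr\cosh(\theta E)$. By averaging, some move satisfies $\|Z\|/\tau+\Tr(YZ)\le2\alpha D/n$. In particular $\theta\|Z\|\le1$, so that $\cosh(\theta Z)\preceq I+\theta^2\|Z\|Z$.

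Average $F$ over the two outcomes of this move. By the Golden--Thompson inequality and the concavity of the logarithm, the first term of $F$ increases by at most
\[
\theta^2\|Z\|\Tr(YZ)\le\theta^2\alpha^2D^2\tau/n^2\le n_0/(4n^2).
\]
The second term decreases by at least $n_0/(2n^2)$. Thus one outcome lowers $F$ by at least $n_0/(4n^2)$. Since $F\ge-1$ and $n$ never increases, we reach $n=n_0$ after finitely many moves.
\end{proof}

\subsection{Selection of the sources}
One step of the walk $P$ can depend heavily on individual points. The next lemma shows that this dependence is controlled by $T$ after $k$ steps.

\begin{lemma}\label{kappa}
The function $\kappa(y)=\max_xP^k(x,y)$ satisfies $\sum_y\kappa(y)\le5T$.
\end{lemma}
\begin{proof}
Write $P^k=Q+Q'$, where $Q$ is the part belonging to the eigenvalues $\lambda_j>1/2$. Then $Q$ has rank $r\le2T$, and
\[
|Q'(x,y)|\le2^{-k}\sqrt{\pi(y)/\pi(x)}\le1/N .
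\]
Hence every row of $Q$ has $\ell^1$ norm at most $2$. As in Auerbach's lemma, choose $r$ rows $x_1,\dots,x_r$ of $Q$ that span the largest volume. By Cramer's rule, every row is a combination of them with coefficients in $[-1,1]$. Therefore $\kappa(y)\le\sum_i|Q(x_i,y)|+1/N$, and $\sum_y\kappa(y)\le2r+1$.
\end{proof}

\begin{lemma}\label{sources}
There is a function $b:X\to\{0,1,2,4,\dots\}$ with $|B|\le CT\Lambda/\delta^2$ such that:
\begin{enumerate}
\item $\|K[b]-K\|\le\delta$, and $|P^kb-1|\le\delta$ on $X$;
\item $\cE_{b,1}(\cA h)\le\cE_{1,1}(\cA h)+\delta\langle h,Lh\rangle_H$ for all $h\in H$;
\item $\rho_{b,1}\ge1-2\delta$ on $X$, and $\|K[b/\rho_{b,1}]-K\|\le C\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The states are the functions $b$ with values in $\{0,1,2,4,\dots\}$ such that $b(x)P(x,x)\le2\delta$ whenever $b(x)>1$. The size is $|\supp b|$, and the initial state is $b=1$.

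Put $r(x)=\gamma R_1(x,x)$. Since $\gamma\lambda/(1-\beta\lambda)\le\lambda$ on $[0,1]$, we have $r(x)\le P(x,x)$. Define
\[
M_1=K[b],\qquad M_2=K[b\rho_{b,1}-r(b^2-b)],\qquad M_4=\diag(P^kb).
\]
Let $M_3$ represent the form $\cE_{b,1}(\cA h)$ on $H/\ker L$, with the squared norm $\langle h,Lh\rangle_H$. This is well defined, because $\cA h$ is constant on the connected components of $w$ when $h\in\ker L$. At $b=1$ we have $M_1=M_2=K$, and $M_3$ has the eigenvalues $\gamma\lambda_j/(1-\beta\lambda_j)\le\lambda_j$ with $\lambda_j<1$.

Let $M$ be block diagonal, with the blocks $M_1,\dots,M_4$ and the scalar blocks
\[
\frac{\Tr M_i}T\quad(i=1,2,3),\qquad\frac1{5T}\sum_yb(y)\kappa(y).
\]
Then $M_0\preceq I$. Moreover, $M$ is a polynomial in $b$ of degree at most two, with positive semi-definite coefficients, and it is affine in each variable. Indeed, the squares were removed from $M_2$, and the diagonal terms of \eqref{E} vanish. Replacing $b(y)$ by $0$ or $2b(y)$ therefore changes $M$ by $\mp Z_y$, where $Z_y=b(y)\,\partial M/\partial b(y)\succeq0$.

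Suppose that $\|M-M_0\|\le\delta$. Then $\sum_yZ_y\preceq2M\preceq3I$. The scalar blocks give $\sum_y\|Z_y\|\le CT$: we bound the norm of an increment by its trace in $M_1,M_2,M_3$, and by $b(y)\kappa(y)$ in $M_4$. The replacement at $y\in\supp b$ is a move if $b(y)P(y,y)\le\delta$. Since $\sum_yb(y)P(y,y)=\Tr M_1\le2T$, this holds on at least half of the support when $n\ge4T/\delta$. Lemma~\ref{thin}, with $\alpha=2$, $D=3$, $\tau=CT$ and $p\le4N+4$, gives the size bound and Items 1 and 2.

For Item 3, note that $P^jb\ge1-\delta$ for all $j\ge k$. Thus
\[
\rho_{b,1}=\gamma\sum_{j\ge1}\beta^{j-1}P^jb\ge\beta^{k-1}(1-\delta)\ge1-2\delta,
\]
and $K[b/\rho_{b,1}]\preceq K+C\delta I$. Conversely, $1/\rho_{b,1}\ge2-\rho_{b,1}$ and $r(b^2-b)\le2\delta b$. Hence
\[
K[b/\rho_{b,1}]\succeq(2-2\delta)M_1-M_2\succeq K-C\delta I.\qedhere
\]
\end{proof}

\subsection{Selection of the relays}
From now on, $b$ is given by Lemma~\ref{sources}. All quantities that we still need to preserve are linear in $G_s$. We therefore use moves that are symmetric for $G_s$. Unbiased updates of an inverse were used for edge sparsification in \cite{BG}; see also \cite{LS}.

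\begin{lemma}\label{relays}
There is a function $s\ge0$ with $B\subset\supp s$ and $|\supp s|\le CT\Lambda^{10}/\delta^6$ such that $\|\beta K[s]\|<1$, $\rho_{b,s}>0$ on $\supp s$, and
\begin{equation}\label{relaybounds}
\begin{gathered}
(1-\delta)G_1\preceq G_s\preceq(1+\delta)G_1,\qquad|\rho_{b,s}/\rho_{b,1}-1|\le\delta\ \text{ on }B,\\
(1-\delta)\cE_{b,1}\le\cE_{b,s}\le(1+\delta)\cE_{b,1}.
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: A forest.} We have $\langle b,1\rangle=\langle P^kb,1\rangle\le2\pi(X)$, and so $b\le2^\Lambda$. Let $\zeta=1/(4kN2^\Lambda)$. The probability that $k$ steps of the walk include a transition with $P(x,y)<\zeta$ is at most $kN\zeta$. Such walks contribute at most $1/4$ to $P^kb$, whereas $P^kb\ge1/2$ everywhere. Hence every point reaches $B$ by at most $k$ transitions of probability at least $\zeta$. Assign to each $x\notin B$ a parent, namely the next point on a shortest such path. This gives a forest with root set $B$ and depth at most $k$.

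\emph{Step 2: States and moves.} A state is a function $s$ with values in $\{0\}\cup[1,\infty)$ such that $s=1$ on $B$, $\|\beta K[s]\|<1$, and the parent of every relay lies in $\supp s$. Its size $n$ is the number of relays. The initial state is $s=1$. The matrix $M$ has four blocks:
\[
G_1^{-1/2}G_sG_1^{-1/2},\qquad\frac\gamma T\Tr(G_s-I),\qquad\diag\big(\rho_{b,s}/\rho_{b,1}\big)\big|_B,
\]
and the form $\cE_{b,s}$ on $\mathbb R^B/\ker\cE_{b,1}$, with the squared norm $\cE_{b,1}$. The last block is well defined, because $\ker\cE_{b,1}$ consists of the functions that are constant on each component of $w$. We have $M_0\preceq I$.

Call a relay a leaf if it is not the parent of a relay. There are at least $n/k$ leaves. For $y\in X$, put
\[
z_y=\big(\beta s(y)\mu(y)/S(y)\big)^{1/2}w_y,\qquad q_y=\langle z_y,G_sz_y\rangle_H .
\]
Multiply $s(y)$ by $1+\xi$, where $\xi q_y<1$. The operator $I-\beta K[s]$ stays positive definite, and by the Sherman--Morrison formula $G_s$ changes by $\frac{\xi}{1-\xi q_y}G_sz_y\otimes G_sz_y$. For $\xi=-1$ and $\xi=1/(1+2q_y)$, this change is
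\[
\mp\frac{G_sz_y\otimes G_sz_y}{1+q_y}.
\]
The corresponding change of $R_s$ is $\mp\frac{\beta}{1+q_y}R_s(s1_{\{y\}})R_s$, and this matrix product has nonnegative entries. So at each leaf the two choices form a move with $Z_y\succeq0$. The increments of $G_s$ sum to at most $G_s^2-G_s$ in the semi-definite order. Those of $R_s$ sum to at most $\beta R_ssR_s$ entrywise.

Fix a state with $\|M-M_0\|\le\delta$, and write $\rho=\rho_{b,s}$. Then
\[
\|G_s\|\le2/\gamma,\qquad G_1^{-1}\preceq2G_s^{-1},\qquad\Tr(G_s-I)\le2T/\gamma .
\]
In the first two blocks, the sum of the increments therefore has norm at most $C/\gamma$ and trace at most $CT/\gamma$.

\emph{Step 3: The third block.} We claim that
\begin{equation}\label{hit}
\beta R_s(s\rho)\le J\rho\quad\text{on }\supp s,\qquad\text{where }J=C\Lambda^2/\gamma .
\end{equation}
On $B$ we have $\rho\ge1/2$, and the function $v$ of \eqref{v} is at least $\gamma$. For a relay $x$ with parent $y$, we have $\rho(x)=Pv(x)\ge\zeta v(y)$ and $v(x)\ge\beta\rho(x)$. Hence $\rho\ge\gamma(\beta\zeta)^k\ge2^{-C\Lambda^2}$ on $\supp s$.

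The left side of \eqref{hit} is $\sum_{j\ge1}(\beta Ps)^j\rho$. Each term is at most $\rho$, because $\beta P(s\rho)\le Pv=\rho$. We also have
\[
(\beta Ps)^j\rho=\cA(\beta K[s])^j\,\gamma G_sK[b]S,\qquad\|\beta K[s]\|\le1-\gamma/2 .
\]
Thus the $j$-th term is at most $4\cdot2^{\Lambda/2}(1-\gamma/2)^j$ at every point. Use the first bound for $j\le C\Lambda^2/\gamma$ and the second for the remaining terms. This proves \eqref{hit}, and shows that the increments of the third block sum to at most $2JI$.

\emph{Step 4: The fourth block.} For a function $g$, define
\[
\bar g=\gamma R_s(bg)/\rho,\qquad V=\gamma R_s(bg^2)-\rho\bar g^2 .
\]
By \eqref{E} and Step 2, the increments of $\cE_{b,s}(g)$ sum to at most $\beta\langle s\rho,V\rangle$. Since $\rho=P(\gamma b+\beta s\rho)$ and $\rho\bar g=P(\gamma bg+\beta s\rho\bar g)$, the Cauchy--Schwarz inequality gives
\[
\Gamma:=V-\beta P(sV)=P(\gamma bg^2+\beta s\rho\bar g^2)-\rho\bar g^2\ge0 .
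\]
Solving for $V$, we get $V=\Gamma+\beta R_s(s\Gamma)$. By \eqref{hit} and the self-adjointness of $R_s$,
\[
\beta\langle s\rho,V\rangle\le(1+J)\beta\langle\rho,s\Gamma\rangle=(1+J)\gamma\langle b,\beta R_s(s\Gamma)\rangle\le(1+J)\gamma\langle b,V\rangle .
\]
Finally, $V(x)=\min_{a\in\mathbb R}\gamma\sum_yR_s(x,y)b(y)(g(y)-a)^2$. Taking $a=g(x)$ gives $\gamma\langle b,V\rangle\le2\cE_{b,s}(g)$. So the increments of the fourth block sum to at most $4(1+J)I$.

\emph{Step 5: The size.} The last two blocks have order at most $|B|$. Bounding the norm of each increment by its trace, we may apply Lemma~\ref{thin} with
\[
\alpha=k,\qquad D=C\Lambda^3/\delta,\qquad\tau=C(T+|B|)\le CT\Lambda/\delta^2,\qquad p\le3N+1 .
\]
It gives a state with at most $CT\Lambda^{10}/\delta^6$ relays that satisfies \eqref{relaybounds}. Step 3 shows that $\rho_{b,s}>0$ on its support.
\end{proof}

\subsection{Accuracy of the extension}
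We can now prove the main result.

\begin{theorem}\label{main}
For every data set $(X,\mu,w)$ as in Section 2 and every $0<\eps<1$, there is an $\eps$-accurate weighted training set with
\[
|\bX|\le C\,T\,\Lambda^{10}\eps^{-6}.
\]
Its density satisfies $\|\bS-S\|_H\le\eps\|S\|_H$.
\end{theorem}
\begin{proof}
Let $\delta=c\eps$, with $c$ small. If $\delta<1/N$, take $\nu=\mu$. Otherwise, take $b$ and $s$ from Lemmas~\ref{sources} and~\ref{relays}, and define $\nu$ by \eqref{v}. Then $\bX=\supp s$ has the stated size. Write $\rho=\rho_{b,s}$. The two lemmas give
\begin{equation}\label{close}
\|\gamma G_s-\gamma G_1\|+\|K[b]-K\|+\|K[b/\rho]-K\|+\|K[1/P^kb]-K\|\le C\delta .
\end{equation}

For $h\in H$ and a function $g$, put $e=h-\gamma G_s\cA^*(bg)$. Then
\begin{equation}\label{square}
\langle h,L_\nu h\rangle_H+\gamma\sum_{x\in B}\pi(x)b(x)\rho(x)\Big(g(x)-\frac{\cA h(x)}{\rho(x)}\Big)^2=\cE_{b,s}(g)+\langle e,G_s^{-1}e\rangle_H .
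\end{equation}
Indeed, by \eqref{Lnu} and \eqref{E}, both sides equal
\[
\langle h,G_s^{-1}h\rangle_H-2\gamma\langle\cA h,bg\rangle+\gamma\langle b\rho,g^2\rangle .
\]
With $b=s=1$, the same identity holds for $L$. We use these two identities to construct the operators of Lemma~\ref{compare}.

\emph{The operator $W$.} Given $h$, put
\[
g=\cA h,\qquad e=h-\gamma G_1Kh,\qquad Wh=\gamma G_sK[b]h+e .
\]
By \eqref{close}, $\|W-I\|\le C\delta$. The two identities give
\[
\langle h,Lh\rangle_H=\cE_{1,1}(g)+\langle e,G_1^{-1}e\rangle_H,\qquad
\langle Wh,L_\nu Wh\rangle_H\le\cE_{b,s}(g)+\langle e,G_s^{-1}e\rangle_H .
\]
By \eqref{relaybounds} and Item 2 of Lemma~\ref{sources}, we conclude that $W^*L_\nu W\preceq(1+C\delta)L$.

\emph{The operator $W'$.} Given $h$, let $g=\cA h/\rho$ on $B$, and put
\[
f=\frac{P^k(bg)}{P^kb},\qquad e=h-\gamma G_sK[b/\rho]h,\qquad W'h=\gamma G_1\cA^*f+e .
\]
We have $\cA^*f=K[1/P^kb]\,K^{k-1}K[b/\rho]h$. By \eqref{close}, the operator $W'-I$ is within $C\delta$ of $\gamma G_1(K^{k+1}-K)$. The latter has norm at most $\gamma k=\delta$, because $1-\lambda^k\le k(1-\beta\lambda)$ on $[0,1]$. Thus $\|W'-I\|\le C\delta$. The two identities now give
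\[
\langle h,L_\nu h\rangle_H=\cE_{b,s}(g)+\langle e,G_s^{-1}e\rangle_H,\qquad
\langle W'h,LW'h\rangle_H\le\cE_{1,1}(f)+\langle e,G_1^{-1}e\rangle_H .
\]
It remains to compare the Dirichlet forms. Entrywise, $R_1\ge\beta^{2k}P^kR_1P^k$. By reversibility and Jensen's inequality,
\begin{align*}
\cE_{b,1}(g)&\ge\frac{\beta^{2k}\gamma^2}2\sum_{z,z'}\pi(z)R_1(z,z')\sum_{x,y}P^k(z,x)b(x)P^k(z',y)b(y)\big(g(x)-g(y)\big)^2\\
&\ge\frac{\beta^{2k}\gamma^2}2\sum_{z,z'}\pi(z)R_1(z,z')\,P^kb(z)\,P^kb(z')\big(f(z)-f(z')\big)^2\\
&\ge(1-4\delta)\,\cE_{1,1}(f).
\end{align*}
Together with \eqref{relaybounds}, this yields $W'^*LW'\preceq(1+C\delta)L_\nu$.

By Lemma~\ref{compare}, $\nu$ is $\eps$-accurate if $c$ is small enough. Finally, $\bS=S\rho=\gamma G_sK[b]S$ and $S=\gamma G_1KS$, so the last assertion follows from \eqref{close}.
\end{proof}

The last assertion implies that $\bS/S$ is close to $1$ in the mean square with respect to $\pi$. Normalizing the extension by $\bS$ or by $S$ therefore makes little difference on most of the mass, although the two densities may be far apart at individual training points.

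\begin{corollary}
Let $X\subset\mathbb R^D$ have $N\ge2$ points and the uniform measure, and let $w(x,y)=\exp(-\|x-y\|^2/r^2)$. Suppose that $X$ is covered by $m$ sets of diameter at most $r$. Then, for $0<\eps<1$, it has an $\eps$-accurate training set of at most $Cm\,\eps^{-6}\log^{10}N$ points, to which Proposition~\ref{meaning} applies.
\end{corollary}
\begin{proof}
Make the covering sets disjoint. On such a set $Q$ we have $S\ge\mu(Q)/e$. Hence $T\le em$.
\end{proof}

\section{Lower Bounds for the Training Set Size}
We first show that the factor $T$ is necessary and that Theorem~\ref{onestep} is optimal.

\begin{proposition}
Let $w(x,x)=1$ and $\|K_\nu-K\|\le\eps\le1/4$.
\begin{enumerate}
\item For every data set, $|\bX|\ge(1-\eps)\,T\,(\min S/\max S)^2$.
\item For every $T\ge2$ and $N\ge T/\eps^2$, there is a Gaussian kernel on $N$ points with trace $T$ for which necessarily $|\bX|\ge T/(4\eps^2)$.
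\end{enumerate}
\end{proposition}
\begin{proof}
Since $\nu(x)\le\bS(x)$ and $KS=S$,
\[
|\bX|\max S^2\ge\langle K_\nu S,S\rangle_H\ge(1-\eps)\int_XS\,d\mu\ge(1-\eps)\,T\min S^2 .
\]
This proves Item 1.

For Item 2, take the vertices of a regular simplex with the uniform probability measure. Choose the bandwidth so that the off-diagonal value $a$ of $w$ satisfies $a+(1-a)/N=1/T$. Then $a\le1/2$, $S=1/T$ and $\lambda_1\le T/N\le\eps^2$. Scale $\nu$ to a probability measure, which does not change $K_\nu$. Then $\bS-S$ is orthogonal to $S$ in $H$, and the angle $\vartheta$ between $\bS$ and $S$ satisfies
\[
\tan^2\vartheta=T(1-a)\Big(\sum_x\nu(x)^2-\frac1N\Big)\ge\frac12\Big(\frac T{|\bX|}-\eps^2\Big).
\]
On the other hand, $K_\nu\bS=\bS$ gives $(1-\lambda_1)\sin\vartheta\le\eps$. Hence $\tan^2\vartheta\le3\eps^2/2$, and the bound follows.
\end{proof}

Next, the dependence on $\Lambda$ in Theorem~\ref{main} cannot be removed.

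\begin{proposition}
There are data sets with $T$ and $\Lambda$ arbitrarily large for which every $\frac12$-accurate training set has at least $cT\Lambda/\log\Lambda$ points.
\end{proposition}
\begin{proof}
On $\{-\ell,\dots,\ell\}$ with $\ell\ge2$, let $\mu(i)=\ell^{|i|}$, $w(i,i)=1$, $w(i,i\pm1)=1/2$, and $w=0$ otherwise. Take $q\le2^\ell$ disjoint copies. Since $P(i,i)\le2/\ell$ for $|i|<\ell$, we have $q\le T\le6q$. Also, $\Lambda$ is of order $\ell\log\ell$.

If $\bX$ misses both $\ell-1$ and $\ell$ in some copy, then $K_\nu w_\ell=0$, while $\langle Kw_\ell,w_\ell\rangle_H\ge P(\ell,\ell)>1/2$. This contradicts \eqref{acc2}, and the same argument applies at the other end. By \eqref{acc1}, the eigenvalue $1$ has the same multiplicity for $\bX$ as for $X$, so $\bX$ has exactly $q$ components. It is therefore connected in every copy, and $|\bX|\ge q(2\ell-1)$.
\end{proof}

In this example with $q=1$, the training set must contain the point $0$. A random sample from $\mu$ needs at least $c\,\ell^\ell$ draws to find it with constant probability, although $T\le6$.

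Finally, we show that Theorem~\ref{main} cannot be obtained by any method that preserves the density at the training points.

\begin{proposition}\label{quadratic}
For every large $\ell$, there is a data set with $T$ of order $2^\ell$ and $\Lambda\le C\ell^2$ that has the following property. If $\eps=c/\ell^2$, then every $\eps$-accurate training set with $|\bS/S-1|\le\eps$ on $\bX$ has at least $4^\ell/2$ points.
\end{proposition}

For these data sets and this $\eps$, Theorem~\ref{main} uses only $O(T\log^{32}T)$ points.

\begin{proof}
Let $m=2^\ell$ and $R=m^{C_0}$, where the constant $C_0$ is so large that all errors of the form $m^C/R$ below are at most $\eps$. We use the counting measure. There are three kinds of points, and unspecified values of $w$ are zero.
\begin{itemize}
\item There is a tree point $(\omega,i)$ for each binary word $\omega$ of length $|\omega|\le\ell$ and each $1\le i\le m$. Its diagonal entry is $R^{4|\omega|+3}$. If $|\omega|<\ell$, it is joined to $(\omega0,i)$ and $(\omega1,i)$ with weight $R^{4|\omega|+4}$.
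\item There is an anchor for each word $\omega$ of length $\ell$. Its diagonal entry is $R^{20\ell+20}$, and it is joined to every $(\omega,i)$ with weight $R^{4\ell+4}$.
\item There is a probe for each set $F$ that is a fiber $\{(\omega,i):1\le i\le m\}$ or a singleton $\{(\emptyset,i)\}$. Its diagonal entry is $|F|$, and it is joined to every point of $F$ with weight $1$.
\end{itemize}
After scaling to unit diagonal, each row has at most $m+4$ other nonzero entries, all at most $1/R$. Hence $w$ is positive semi-definite. Each anchor and each probe contributes between $1/2$ and $1$ to $T$, and each tree point at most $1/R$. The claims on $T$ and $\Lambda$ follow.

Let $\nu=v\mu$ be a training set as in the statement, and let $z$ be an anchor or a probe. For $a=1$ and for $a=v/Pv$ we have $a(x)P(x,x)\le1$, so
\[
\frac{\langle K[a]w_z,w_z\rangle_H}{w(z,z)}=\sum_xa(x)P(x,x)\frac{w(x,z)^2}{w(x,x)w(z,z)}=a(z)P(z,z)+O(m/R^2).
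\]
By \eqref{acc2} and the density condition, $z\in\bX$ and $v(z)=1+O(\eps)$. The density condition at the probes then shows that $v$ has mean $1+O(\eps)$ on every set $F$. In particular, $v\le2m$.

Fix $j<\ell$. The \emph{branch} of a word consists of the tree points and anchors whose words begin with it. Put $Y=R^{4j+4}$, and let $U$ be the sum of the diagonal entries of the anchors in the branch of a word of length $j+1$. We first claim that
\begin{equation}\label{truegap}
1-\lambda_{2^j}\ge(1-O(\eps))\,mY/U .
\end{equation}
For each word $\omega$ of length $j$, choose one anchor in the branch of $\omega0$ and one in that of $\omega1$. Impose the $2^j$ linear conditions that $f$ takes opposite values $\pm f_\omega$ on each pair, and normalize $\langle f,(I-P)f\rangle=mY$. Each of these branches is connected by edges of weight at least $R^4Y$, so $f=\pm f_\omega+O(m^C/R^2)$ on it. The edges of weight $Y$ then give $2\sum_\omega f_\omega^2\le1+O(\eps)$. Since the graph is connected by edges of weight at least $1$, we also have $|f|\le m^C\sqrt Y$ everywhere. Thus the diagonal entries of the anchors contribute at most $(1+O(\eps))U$ to $\langle f,f\rangle$, and all other entries at most $\eps U$. The min-max principle gives \eqref{truegap}.

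Now fix $\omega$ of length $j$. Write $v_i=v(\omega,i)$, $p_i=v(\omega0,i)$ and $q_i=v(\omega1,i)$. If $v_i>0$, the density condition gives $p_i+q_i\le2r$, where $r=1+C\eps$. Let $g$ be $1$ on the branch of $\omega0$, $-1$ on that of $\omega1$, $(p_i-q_i)/(p_i+q_i)$ at $(\omega,i)$, and zero elsewhere. Apply the min-max principle on the training set to the span of $g$ and the indicators of the $2^j$ branches of words of length $j$.

For a unit vector of coefficients, the anchors contribute at least $(2-O(\eps))U$ to the squared norm. The edges of weight $Y$ contribute at most $4Y\sum_iv_ip_iq_i/(p_i+q_i)$ to the Dirichlet form. Heavier edges contribute nothing, and lighter edges at most $m^CY/R^4$. Comparing with \eqref{truegap} by means of \eqref{acc1}, we obtain
\[
\frac1m\sum_iv_i\frac{2p_iq_i}{p_i+q_i}\ge1-O(\eps).
\]
If $p+q\le2r$, then $2pq/(p+q)\le r-(r-p)^2/r$. Since the $v_i$ have mean $1+O(\eps)$, it follows that $\frac1m\sum_iv_i(r-p_i)^2=O(\eps)$. Hence $\frac1m\sum_iv_i(1-p_i)_+=O(\sqrt\eps)$, and likewise for the $q_i$.

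Because $\min(p_i,1)\ge\min(v_i,1)-v_i(1-p_i)_+$, the mean of $\min(v,1)$ over a fiber drops by only $O(\sqrt\eps)$ from a word to either of its children. It equals $1-O(\eps)$ at the empty word. If $c$ is small, it is therefore at least $1/2$ on each of the $m$ fibers with $|\omega|=\ell$. Thus $|\bX|\ge m^2/2$.
\end{proof}

The construction of Theorem~\ref{main} is summarized in \textbf{Algorithm 1}.

\begin{algorithm}[!ht]
\caption{Training Set Selection and Out-of-Sample Extension}
\begin{algorithmic}[1]
\Require Data set $(X,\mu)$, kernel $w$, and accuracy $\eps$.
\Ensure An $\eps$-accurate training set $(\bX,\nu)$ and its extension $\hat u_j$.
\State Set $\delta=c\eps$, and define $k,\gamma,\beta$ as in Section 4. If $\delta<1/N$, set $\nu=\mu$ and go to the last step.
\State Start from $b=1$. Delete or double one value $b(y)$ at a time, as in Lemma~\ref{sources}, choosing the move that lowers \eqref{potential} most, until the size is at most $n_0$.
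\State Build the forest with root set $\supp b$.
\State Start from $s=1$. At one leaf at a time, multiply $s(y)$ by $0$ or by $1+1/(1+2q_y)$, as in Lemma~\ref{relays}, with the same rules for choosing and stopping.
\State Solve $v=\gamma b+\beta s\,Pv$, and set $\nu=v\mu$.
\State Compute the diffusion map of $(\bX,\nu)$, and extend it by \eqref{ext}.
\end{algorithmic}
\end{algorithm}

\end{document}
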